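\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{A Short Proof of the $\mathcal H_2$-Type Error Bound for
Time-Limited Balanced Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large linear control systems often have to be simulated on a bounded time
interval only. Time-limited balanced truncation (TLBT) builds a reduced model
for this purpose. For continuous-time, time-invariant systems with zero initial
state, Redmann and K\"urschner bounded the output error of TLBT and expressed
the bound through the truncated time-limited singular values and terms
involving the final time. Their proof combines six matrix equations. In this
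paper, we obtain the same expression from one Lyapunov equation by
differentiating the energy of the state error along the impulse response. We
assume that a time-limited balanced realization exists, but impose no stability
or spectral condition.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and
$0<\bar T<\infty$. We consider the system
\begin{align}\label{lti}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t),
\end{align}
for inputs with $\|u\|_{L^2_{\bar T}}^2:=\int_0^{\bar T}\|u(t)\|_2^2\,dt<\infty$.
Its reachability and observability Gramians on $[0,\bar T]$ are
\begin{align*}
P:=\int_0^{\bar T}\e^{At}BB^T\e^{A^Tt}\,dt,\qquad
Q:=\int_0^{\bar T}\e^{A^Tt}C^TC\e^{At}\,dt.
\end{align*}
The horizon is fixed, so we do not carry it as an index. Put
$F:=\e^{A\bar T}B$ and $G:=C\e^{A\bar T}$. Integrating the derivative of
$\e^{A^Tt}C^TC\e^{At}$ gives the Lyapunov equation
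\begin{align}\label{lyap}
A^TQ+QA=G^TG-C^TC.
\end{align}
Throughout, we suppose that there is an invertible matrix $S$ with
\begin{align*}
SPS^T=S^{-T}QS^{-1}=\Sigma=\diag(\sigma_1,\ldots,\sigma_n),\qquad
\sigma_1\geq\ldots\geq\sigma_n.
\end{align*}
Such a balancing transformation exists whenever $P$ and $Q$ are positive
definite \cite{Ant}. Time-limited balanced truncation (TLBT), due to Gawronski
and Juang \cite{GJ}, keeps the first $r$ coordinates of $Sx$, where
$1\leq r<n$. The $\sigma_i$ are called time-limited singular values. For
Hurwitz $A$ and $\bar T=\infty$ the construction is Moore's balanced truncation
\cite{Moo}, whose $\mathcal H_2$ error can be written in terms of
$\sigma_{r+1},\ldots,\sigma_n$, see \cite[Chapter~7]{Ant}.

The finite-horizon counterpart was found by Redmann and K\"urschner \cite{RK}.
They bound the output error by $\epsilon\|u\|_{L^2_{\bar T}}$ with a computable
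constant $\epsilon$ \cite[Theorem~2.2]{RK}, and then prove an identity that
links $\epsilon^2$ to the truncated singular values \cite[Theorem~2.3]{RK}. The
identity takes most of the work. Its proof substitutes six matrix equations
into traces: two blocks of \eqref{lyap}, the equations of the two reduced
Gramians, a block of the equation of a mixed Gramian, and an equation for a
difference of Gramians. It also passes three times between reachability and
observability Gramians, and ends by completing a square. The discrete-time
analogue of Pontes Duff and K\"urschner \cite[Theorem~3.1]{DK} and a different
representation of Redmann and Jamshidi for stochastic systems
\cite[Theorem~3.1]{RJ} are proved by similar chains of substitutions.

The purpose of this paper is a short proof of the identity of \cite{RK}. Our
tool is taken from Redmann's proof of an $L^2_{\bar T}$ error bound for TLBT
\cite[Lemma~2.1]{Red}, which builds on \cite{Red0}. There the product rule and
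\eqref{lyap} are applied to the $\Sigma$-weighted square of the state error
under an input $u$, and the outcome is estimated by Gronwall's lemma. Our
observation is that the same calculation, carried out for the impulse response
and without any estimate, yields the identity of \cite{RK}. We are not aware of
an earlier derivation of it along these lines. The proof uses \eqref{lyap} once
and passes once between $P$ and $Q$. It needs no other Lyapunov or Sylvester
equation and no reduced observability Gramian.

\section{The $\mathcal H_2$-type Error Bound and its Two Representations}
\label{sec:main}

We split the balanced realization after the first $r$ coordinates:
\begin{gather*}
SAS^{-1}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
SB=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
CS^{-1}=\begin{bmatrix}C_1&C_2\end{bmatrix},\\
\Sigma=\begin{bmatrix}\Sigma_1&\\&\Sigma_2\end{bmatrix},\quad
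SF=\begin{bmatrix}F_1\\F_2\end{bmatrix},\quad
GS^{-1}=\begin{bmatrix}G_1&G_2\end{bmatrix}.
\end{gather*}
The reduced model is
\begin{align}\label{rom}
\dot x_r(t)=A_{11}x_r(t)+B_1u(t),\quad x_r(0)=0,\quad y_r(t)=C_1x_r(t).
\end{align}
Let $X(t):=\e^{At}B$ and $X_r(t):=\e^{A_{11}t}B_1$ be the impulse responses of
the two states. We set
\begin{align*}
P_r:=\int_0^{\bar T}X_rX_r^T\,dt,\qquad
P_M:=\int_0^{\bar T}XX_r^T\,dt,\qquad F_r:=X_r(\bar T),
\end{align*}
and write $P_{M,2}$ for the last $n-r$ rows of $SP_M$.

Passing to the balanced realization replaces $P_M$, $F$, $G$ by $SP_M$, $SF$,
$GS^{-1}$. It changes neither the blocks above nor $y$, $CPC^T$, $CP_M$ and
$GP_M$. Hence we may take $S=I$ in the calculations of this section. The object
to study is the state error
\begin{align*}
Z:=\begin{bmatrix}X_1-X_r\\X_2\end{bmatrix},\qquad\text{where}\quad
X=\begin{bmatrix}X_1\\X_2\end{bmatrix}.
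\end{align*}
For any matrix $H=\begin{bmatrix}H_1&H_2\end{bmatrix}$ partitioned like $C$ we
have $HZ=HX-H_1X_r$. Expanding the squared Frobenius norm gives
\begin{align}\label{square}
\int_0^{\bar T}\|HZ\|_F^2\,dt
=\tr(HPH^T)+\tr(H_1P_rH_1^T)-2\tr(HP_MH_1^T).
\end{align}

The first representation follows as in \cite{RK}. For $t\in[0,\bar T]$,
variation of constants and the Cauchy--Schwarz inequality show that
\begin{align*}
\|y(t)-y_r(t)\|_2=\Big\|\int_0^tCZ(s)u(t-s)\,ds\Big\|_2
\leq\Big(\int_0^{\bar T}\|CZ\|_F^2\,ds\Big)^{\frac12}\|u\|_{L^2_{\bar T}}.
\end{align*}
Together with \eqref{square} for $H=C$, this proves the following bound.

\begin{thm}[{\cite[Theorem~2.2]{RK}}]\label{thm:bound}
Let \eqref{rom} be obtained from \eqref{lti} by TLBT. For every square
integrable input $u$,
\begin{align*}
\max_{t\in[0,\bar T]}\|y(t)-y_r(t)\|_2\leq\epsilon\,\|u\|_{L^2_{\bar T}},
\end{align*}
where $\epsilon\geq0$ is given by
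\begin{align}\label{eps}
\epsilon^2=\tr(CPC^T)+\tr(C_1P_rC_1^T)-2\tr(CP_MC_1^T).
\end{align}
\end{thm}

We come to the main result, which brings in the matrix $\Sigma_2$ of truncated
singular values.

\begin{thm}[{\cite[Theorem~2.3]{RK}}]\label{thm:main}
In the setting of Theorem~\ref{thm:bound},
\begin{align}\label{main}
\begin{split}
\epsilon^2={}&\tr\big(\Sigma_2(B_2B_2^T+2P_{M,2}A_{21}^T)\big)
-2\tr(G_1^TGP_M)+\tr(G_1^TG_1P_r)\\
&+\tr(F_1F_1^T\Sigma_1)-\tr\big((F_1-F_r)(F_1-F_r)^T\Sigma_1\big).
\end{split}
\end{align}
\end{thm}

\begin{proof}
From $\dot X=AX$ and $\dot X_r=A_{11}X_r$ we get
\begin{align*}
\dot Z=AZ+\begin{bmatrix}0\\A_{21}X_r\end{bmatrix},\qquad
Z(0)=\begin{bmatrix}0\\B_2\end{bmatrix},\qquad
Z(\bar T)=\begin{bmatrix}F_1-F_r\\F_2\end{bmatrix}.
\end{align*}
Since $Q=\Sigma$, the product rule and \eqref{lyap} give
\begin{align*}
\frac{d}{dt}\tr(Z^T\Sigma Z)
=\|GZ\|_F^2-\|CZ\|_F^2+2\tr(\Sigma_2X_2X_r^TA_{21}^T).
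\end{align*}
We integrate over $[0,\bar T]$ and solve for
$\epsilon^2=\int_0^{\bar T}\|CZ\|_F^2\,dt$:
\begin{align}\label{energy}
\begin{split}
\epsilon^2={}&\tr\big(\Sigma_2(B_2B_2^T+2P_{M,2}A_{21}^T)\big)\\
&+\int_0^{\bar T}\|GZ\|_F^2\,dt-\tr\big(Z(\bar T)^T\Sigma Z(\bar T)\big).
\end{split}
\end{align}
By \eqref{square} with $H=G$, the integral consists of the second and third
terms of \eqref{main} and of
\begin{align*}
\tr(GPG^T)=\int_0^{\bar T}\|C\e^{A(\bar T+t)}B\|_F^2\,dt
=\tr(F^TQF)=\tr(F^T\Sigma F).
\end{align*}
As $F$ and $Z(\bar T)$ have the same lower block, the difference
$\tr(F^T\Sigma F)-\tr(Z(\bar T)^T\Sigma Z(\bar T))$ is the second line of
\eqref{main}.
\end{proof}

Equation \eqref{energy} also explains the terms of \eqref{main}. The initial
value and the forcing of $Z$ lie in the truncated coordinates, so the energy
$\tr(Z^T\Sigma Z)$ weights them by $\Sigma_2$ alone. The other four terms add
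up to the second line of \eqref{energy}. They are therefore a difference of two
nonnegative quantities, each quadratic in the state error.

\begin{rem}
Of the balancing property, the proof uses only that $S^{-T}QS^{-1}$ is block
diagonal. The calculation also applies to $\bar T=\infty$ if $A$ and $A_{11}$
are Hurwitz. Then \eqref{lyap} holds with $G=0$ and $Z$ decays exponentially.
The second line of \eqref{energy} disappears, and the $\mathcal H_2$ error
formula for ordinary balanced truncation \cite{Ant} remains.
\end{rem}

\section{Practical Considerations}

In \cite{RK}, the matrix $A$ is Hurwitz and the spectra are assumed to satisfy
\begin{align}\label{spec}
\Lambda(A_{11})\cap-\Lambda(A_{11})=\emptyset,\qquad
\Lambda(A)\cap-\Lambda(A_{11})=\emptyset.
\end{align}
Neither assumption was used in Section~\ref{sec:main}. The role of
\eqref{spec} is to allow $\epsilon$ to be computed from linear matrix
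equations. Indeed, integrating the derivatives of $X_rX_r^T$ and $XX_r^T$ gives
\begin{align}\label{sylv}
\begin{split}
A_{11}P_r+P_rA_{11}^T&=F_rF_r^T-B_1B_1^T,\\
AP_M+P_MA_{11}^T&=FF_r^T-BB_1^T.
\end{split}
\end{align}
For square matrices $K$ and $L$, the map $Y\mapsto KY+YL^T$ is invertible if
and only if $\Lambda(K)\cap-\Lambda(L)=\emptyset$ \cite[Section~4.4]{HJ}. Under
\eqref{spec}, both theorems therefore also hold with $P_r$ and $P_M$ defined as
the unique solutions of \eqref{sylv}, which is how they are computed in
\cite{RK}.

Condition \eqref{spec} can fail even for a stable system with distinct
time-limited singular values. Take $\bar T=\ln2$, $r=1$ and
\begin{align*}
A=\begin{bmatrix}0&\sqrt2\\-\sqrt2&-3\end{bmatrix},\quad
B=\begin{bmatrix}1\\1/\sqrt2\end{bmatrix},\quad
C=\begin{bmatrix}1&-1/\sqrt2\end{bmatrix}.
\end{align*}
Here $\Lambda(A)=\{-1,-2\}$ and
\begin{align*}
X_1=3\e^{-t}-2\e^{-2t},\quad X_2=\frac{4\e^{-2t}-3\e^{-t}}{\sqrt2},\quad
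C\e^{At}=\begin{bmatrix}X_1&-X_2\end{bmatrix}.
\end{align*}
Integration gives $P=Q=\diag(\frac{13}{16},\frac1{16})$. So the system is
balanced and $A_{11}=0$, and the first equation in \eqref{sylv} does not
determine $P_r$. The definitions give $P_r=\ln2$, $P_M=[\frac34,\,0]^T$ and
$F_1=F_r=G_1=1$. Both \eqref{eps} and \eqref{main} then yield
$\epsilon^2=\ln2-\frac{21}{32}\approx0.0369$. This exceeds the first term of
\eqref{main}, which is $\frac1{32}$. Thus that term alone does not bound
$\epsilon^2$ in general on a finite horizon.

\section{Conclusion}

We have reproved both representations of the TLBT error bound of Redmann and
K\"urschner for systems \eqref{lti} that admit a time-limited balanced
realization. The representation through the truncated singular values is the
energy balance \eqref{energy} of the state error, with one square expanded.
Lyapunov and Sylvester equations for the reduced and mixed Gramians are useful
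for evaluating the bound, but its proof does not need them.

\end{document}
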